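# BAYESIAN BANDITS AND MARKOV DECISION PROCESSES WITH DISCOUNT FACTOR NEAR ONE: THE RULE OF LEAST REDUCED COST

Claude

*Autonomous unpublished manuscript*

The laws of the arms of a bandit, or more generally the transition laws of an irreducible finite Markov decision process, depend on a common parameter with finitely many values. We determine the behaviour of the Bayes optimal policy as the discount factor tends to one. The dual of the linear program governing logarithmic regret puts a price on evidence, and the reduced cost of a pull is its regret less the value of the evidence it supplies. Under nondegeneracy, identifiability and nonlattice conditions, every limit of optimal policies minimizes the expected undiscounted sum of reduced costs, and the optimal value is found to within $o(1)$. Without the nonlattice condition there may be no limit: in a three-armed Bernoulli bandit with a two-point prior, the optimal first pull can change infinitely often.

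*AMS subject classifications.* Primary 90C40, 62L05; secondary 62L10.

*Key words and phrases.* Dependent arms, Bayes-adaptive Markov decision process, limit rule, discount optimality, shadow price, incomplete learning.

## 1. Introduction

Suppose that the laws of finitely many arms are governed by one unknown parameter $\theta$, drawn from a finite set according to a prior $p$. A pull on one arm may then be informative about all the others. We also allow the available arms to depend on a physical state $s$, which the pulls alter. Rewards are discounted by a factor $\beta$. The main result is that, under the conditions of Section 2, the maximal expected reward satisfies

$$V_\beta(s,p)=\frac{g(p)}{1-\beta}-c(p)\log\frac1{1-\beta}+b(s,p)-\gamma(p)-h(p)-U(s,p)+o(1)\qquad(\beta\to1).$$

Here $g,c,b,\gamma$ are linear in $p$, $h$ is an explicit function of entropy type, and $U$ is the value of an undiscounted problem. The cost of a pull in that problem is its regret, less a credit for the evidence it supplies, with evidence valued at the shadow prices of a linear program. It follows that at any given state and belief, for $\beta$ close enough to one, the optimal policy obeys the *rule of least reduced cost*: pull an arm which is optimal in the undiscounted problem. For bandits the same rule emerges from long finite horizons.

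Section 2 defines the prices. It also shows that our conditions hold for almost every process in which each arm's law is either known or unrestricted. Section 3 treats an auxiliary testing problem, and Section 4 bounds the regret in terms of it. The rule is obtained in Section 5, together with the exact asymptotic probability of abandoning a superior arm for a standard one. Section 6 shows that a limit rule need not exist.

The question comes from Kelly (1981), who showed that for independent Bernoulli arms the optimal policy tends to the least failures rule. His proof relies on the Gittins index, which is unavailable for dependent arms. He noted that the theory of Blackwell (1962) does not reach these problems, since beliefs converge instead of recurring. He also contrasted his theorem with scheduling and search problems, where the limit rule is optimal for a total cost criterion. We show that a broad class of learning problems has such a criterion, and we identify it. When $\theta$ is known the expansion above reduces to Blackwell's.

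The coefficient $c$ goes back to Agrawal, Teneketzis and Anantharam (1989a, b) and Graves and Lai (1997). Duality has been used to design policies attaining it (Degenne, Shao and Koolen, 2020; Van Parys and Golrezaei, 2020), and Jun and Zhang (2020) study lower order terms. Aghion, Bolton, Harris and Jullien (1991) and Fudenberg and He (2026) show that the normalized reward of a patient Bayesian approaches its full information value. Such results cannot decide any individual pull. Changing a pull alters the value by a bounded amount, so even a bounded remainder is too coarse. When the regret stays bounded, the undiscounted problem can be studied directly, as in Feldman (1962) and Keener (1985). We know of no earlier determination of the limit rule for dependent arms with unbounded regret.

Section 3 is indebted to work on the sequential design of experiments begun by Chernoff (1959). In particular, steering a vector of log likelihood ratios along the solution of a linear program, to obtain second order results, is an idea of Keener (1984) and Lalley and Lorden (1986).

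## 2. Prices and reduced costs

There are finitely many states and finitely many *arms*, or state–action pairs. Each arm is available in one state, and each state has at least one arm. Under the hypothesis $\theta\in\Theta$, where $\Theta$ is finite, a pull on arm $i$ has expected reward $r_i(\theta)$ and yields an outcome $y$ from a finite set with probability $f_i(y\mid\theta)$. The outcome comprises everything observed, including the next state.

We assume that the support of $f_i(\cdot\mid\theta)$ does not depend on $\theta$, and that every choice of one arm per state gives an irreducible chain. A *bandit* is a process with one state. Two hypotheses *agree* on an arm if they give it the same law, and otherwise the arm *distinguishes* them.

All priors are strictly positive. For a function $\phi$ on $\Theta$ write $\phi(p)=\sum p_\theta\phi(\theta)$. For a function $F$ of state and belief, let $P_iF(p)$ be its expected value after a pull on arm $i$ from the belief $p$.

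For known $\theta$ there are a gain $g(\theta)$ and a bias $b(s,\theta)$ (Puterman, 1994, Chapter 8) such that the gaps

$$\Delta_i(\theta)=g(\theta)+b(s,\theta)-r_i(\theta)-E_\theta b(s',\theta)\tag{1}$$

have minimum zero in each state. Here $s$ is the state of arm $i$ and $s'$ is the next state. We assume throughout that just one arm in each state has gap zero. Let $A(\theta)$ be the set of these arms, and let $\pi_\theta(i)$ be the long run frequency of arm $i$ when they are used. Normalize $b(\cdot,\theta)$ to have stationary mean zero.

We use either the weights $q_t=\beta^t$, with $H=(1-\beta)^{-1}$, or the weights $q_t=1\{t<H\}$, with $H$ an integer. In both cases $\sum q_t=H$, and we put $L=\log H$. If $i(t)$ is the arm pulled at time $t$, define

$$\mathrm{Reg}_\theta=E_\theta\sum_{t\ge0}q_t\Delta_{i(t)}(\theta),\qquad R_H(s,p)=\min\sum_\theta p_\theta\mathrm{Reg}_\theta,$$

the minimum being over policies started in state $s$. For a bandit the maximal expected weighted reward is exactly $Hg(p)-R_H(p)$.

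**LEMMA 2.1.** *In the discounted case* $V_\beta(s,p)=Hg(p)+b(s,p)-R_H(s,p)+O\big((1+R_H(s,p))/H\big)$.

PROOF. By (1), the discounted reward of any policy under $\theta$ is

$$Hg(\theta)+b(s,\theta)-\mathrm{Reg}_\theta-(1-\beta)\sum_{t\ge1}\beta^{t-1}E_\theta b(s_t,\theta).$$

Since $b$ has stationary mean zero, it equals $b'-Pb'$ for some $b'$, where $P$ is the transition matrix of $A(\theta)$. Hence

$$E_\theta b(s_t,\theta)=E_\theta[b'(s_t)-b'(s_{t+1})]+O\big(P_\theta\{i(t)\notin A(\theta)\}\big).$$

The last term of the first display is therefore $O((1+\mathrm{Reg}_\theta)/H)$, uniformly over policies. □

Let $z_i(y;\theta,\lambda)=\log[f_i(y\mid\theta)/f_i(y\mid\lambda)]$, and let $I_i(\theta,\lambda)$ be its mean under $\theta$. Let $B(\theta)$ be the set of $\lambda$ which agree with $\theta$ on $A(\theta)$ but have $A(\lambda)\ne A(\theta)$. Acting as though $\theta$ were true never exposes such a $\lambda$, and under $\lambda$ it loses reward at the rate

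$$\kappa(\theta,\lambda)=\sum_i\pi_\theta(i)\Delta_i(\lambda)>0.$$

Consider the linear program

$$c(\theta)=\min\Big\{\sum_{i\notin A(\theta)}m_i\Delta_i(\theta):\ m\ge0,\ \sum_{i\notin A(\theta)}m_iI_i(\theta,\lambda)\ge1\quad\forall\lambda\in B(\theta)\Big\}.\tag{2}$$

Its dual maximizes $\sum_{\lambda\in B(\theta)}w_\lambda$ subject to $w\ge0$ and $\sum_\lambda w_\lambda I_i(\theta,\lambda)\le\Delta_i(\theta)$ for all $i$.

**(C1)** For each $\theta$, the program (2) and its dual have unique solutions $m(\theta)$ and $w(\theta,\cdot)$.

We call $w(\theta,\lambda)$ the *price* of evidence for $\theta$ against $\lambda$. The *reduced cost* of arm $i$ is

$$\rho_i(\theta)=\Delta_i(\theta)-\sum_{\lambda\in B(\theta)}w(\theta,\lambda)I_i(\theta,\lambda)\ge0.\tag{3}$$

The *reduced problem* has the same dynamics and observations as the original one, and value

$$U(s,p)=\inf E\sum_{t=0}^\infty\rho_{i(t)}(\theta).$$

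Let $S(\theta)$ and $T(\theta)$ be the supports of $m(\theta)$ and $w(\theta,\cdot)$, and put $Z(\theta)=A(\theta)\cup S(\theta)$. A solvable linear program has a strictly complementary pair of solutions (Goldman and Tucker, 1956). Under (C1), therefore, $\rho_i(\theta)=0$ exactly when $i\in Z(\theta)$, and a constraint in (2) is tight exactly when $\lambda\in T(\theta)$. Moreover the vectors $(I_i(\theta,\lambda))_{\lambda\in T(\theta)}$, $i\in S(\theta)$, form a basis of $\mathbb R^{T(\theta)}$, since a null vector on either side of their matrix would give a second primal or dual solution.

Call a set $W$ of arms *complete* if it contains an arm for every state. Agreement on $W$ partitions $\Theta$ into *$W$-classes*. For $\Theta'\subset\Theta$ put $Z(\Theta')=\bigcap_{\theta\in\Theta'}Z(\theta)$. Call $\Theta'$ *closed* if it is a $W$-class for some complete $W\subset Z(\Theta')$. The remaining conditions are as follows.

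**(C2)** For each $\theta$, the vectors $(z_i(y;\theta,\lambda))_{\lambda\in T(\theta)}$, with $i\in S(\theta)$ and $y$ a possible outcome of $i$, generate a dense subgroup of $\mathbb R^{T(\theta)}$.

**(C3)** If $\lambda\neq\theta$, some arm of $Z(\theta)$ distinguishes $\lambda$ from $\theta$.

**(C4)** If a closed set $\Theta'$ has more than one member, some arm of $Z(\Theta')$ distinguishes two of its members.

Condition (C2) is a nonlattice condition. Conditions (C3) and (C4) allow learning to be completed with arms of zero reduced cost.

Finally put

$$x^\theta_\lambda=\log\frac{\kappa(\theta,\lambda)p_\lambda}{p_\theta},\qquad h(p)=\sum_\theta p_\theta\sum_{\lambda\in T(\theta)}w(\theta,\lambda)\,x^\theta_\lambda.\tag{4}$$

Under $\theta$, a pull on arm $i$ lowers $x^\theta_\lambda$ by $I_i(\theta,\lambda)$ on average. Hence

$$\Delta_i(p)+P_ih(p)-h(p)=\rho_i(p).\tag{5}$$

**LEMMA 2.2.** *Let the reward be a fixed function of the arm and its outcome. Let certain arms, called standard, have fixed laws common to all hypotheses. Let each other arm have a fixed set of at least two possible outcomes, on which its law is chosen freely for each hypothesis. For Lebesgue almost every choice such that the optimal arms are unique and $A(\theta)$ is not constant in $\theta$, conditions* (C1)–(C4) *hold.*

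PROOF. We may suppose that each nonstandard arm distinguishes all pairs of hypotheses. A standard arm carries no information, so it lies in $Z(\theta)$ only if it lies in $A(\theta)$.

Fix the laws under $\theta$, and with them the gaps $\Delta_i(\theta)$. The numbers $I_i(\theta,\lambda)$, for nonstandard $i$ and $\lambda\ne\theta$, are nonconstant analytic functions of separate variables. Delete the standard arms from (2), and border its matrix either by the right hand side or by the costs. Almost everywhere, all square submatrices are nonsingular. Both programs are then nondegenerate, which gives (C1).

For (C2), fix candidate nonempty sets $S,T$ of equal size and two outcomes $y_i,y_i'$ of each $i\in S$. Let $M=(z_i(y_i;\theta,\lambda))$ and $M'=(z_i(y_i';\theta,\lambda))$. Almost everywhere $M$ is invertible. By Kronecker's theorem, density can fail only if $M\xi=k$ and $M'\xi=k'$ for some $\xi\ne0$ and integer vectors $k,k'$.

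Fix $k,k'$ and an arm $i\in S$. Multiply all the probabilities $u_\mu=f_i(y_i\mid\mu)$, $\mu\in\Theta$, by $t$, rescaling the other outcomes proportionally. Then $M$ and $\xi=M^{-1}k$ are unchanged, while

$$(M'\xi)_i=\text{const}+\sum_\lambda\xi_\lambda\log\frac{1-tu_\theta}{1-tu_\lambda}.$$

When the $u_\mu$ are distinct this is a nonconstant analytic function of $t$. By Fubini's theorem each of the countably many exceptional sets is null.

If $A(\theta)$ contains a nonstandard arm, (C3) holds at $\theta$. Otherwise $B(\theta)=\{\lambda:A(\lambda)\neq A(\theta)\}$ is nonempty, so $S(\theta)$ contains a nonstandard arm and (C3) holds again. A closed set with more than one member could only be a $W$-class with $W$ standard. It would then equal $\Theta$, forcing $A(\theta)=W$ for all $\theta$. This proves (C4). □

## 3. A one-sided testing problem

Assume (C1) and (C3). In this section $\theta$ is fixed and dropped from the notation. Vectors are indexed by $T$, $\mathbf 1$ is the vector of ones and $|\cdot|$ is the maximum norm. Thus $w\cdot\mathbf 1=c$. The letters $C$ and $\zeta$ denote positive constants which depend only on the process and may change from line to line.

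A *test* pulls arms sequentially, without regard to the physical state and possibly with randomization. It stops at a time $\tau$ which is finite almost surely under $\theta$, though not necessarily under other hypotheses. Let $N_i$ be its number of pulls on arm $i$. Let $\Lambda(\lambda)$ be the log likelihood ratio of its observations for $\theta$ against $\lambda$, and write $\Lambda=(\Lambda(\lambda))_{\lambda\in T}$. Define

$$J(x)=\sum_i\Delta_iE_\theta N_i+\sum_{\lambda\in T}e^{x_\lambda}P_\lambda(\tau<\infty),\qquad G(x)=\inf_{\text{tests}}J(x)-w\cdot x.$$

If $B(\theta)$ is empty then so are $S$ and $T$, and $G=0$. Pulls on $A(\theta)$ cost nothing and leave $\Lambda$ unchanged, so they can be replaced by randomization.

For a test of finite cost, Wald's identity and the formula $P_\lambda(\tau<\infty)=E_\theta e^{-\Lambda(\lambda)}$ give

$$J(x)-w\cdot x=E_\theta\Big[\sum_i\rho_iN_i+\psi(x-\Lambda)\Big],\qquad\psi(u)=\sum_{\lambda\in T}(e^{u_\lambda}-w_\lambda u_\lambda).\tag{6}$$

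Since $w$ is positive on $T$,

$$\psi(u)\ge\zeta|u|+\tfrac12\sum_\lambda e^{u_\lambda}-C.\tag{7}$$

In particular $G\ge-C$.

The *rotation test* with threshold $v\geq0$ pulls the arms of $S$ in turn until every coordinate of $\Lambda$ is at least $v$. Each coordinate has positive drift, so its mean duration under $\theta$ is at most $C(1+v)$. Under $\lambda\in T$ it stops with probability at most $e^{-v}$.

**LEMMA 3.1.**

(i) $G(x+v)\le G(x)+C(1+|v|)$.

(ii) $G(x+v)\le G(x)+C|v|(1+|G(x)|)$ *for* $|v|\le1$.

(iii) *If $x$ is fixed and a family of tests satisfies $J(L\mathbf 1+x)\le cL+O(1)$ as $L\to\infty$, then $E_\theta|N_i-m_iL|=O(\sqrt L)$ for each $i\in S$.*

PROOF. For (i), follow a test by an independent rotation test with threshold $|v|$. For (ii), use a nearly optimal test for $x$. By (6) and (7) the second sum in $J(x)$ is at most $2G(x)+C$, and replacing $x$ by $x+v$ multiplies it by at most $e^{|v|}$.

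In (iii) the mean number of pulls outside $A(\theta)$ is $O(L)$, so the stopped martingale $\Lambda-\sum N_iI_i$ has mean square $O(L)$. By (6) and (7), both $\sum_{i\notin Z}N_i$ and $|\Lambda-L\mathbf 1|$ have bounded means. As $\mathbf 1=\sum_Sm_iI_i$, it follows that $E_\theta|\sum_S(N_i-m_iL)I_i|=O(\sqrt L)$. The $I_i$, $i\in S$, form a basis, which gives (iii). □

We next steer $\Lambda$ to a target $\xi=L\mathbf 1+x$, where $x$ is fixed. Put $K=1+3\sum_S m_i$ and $\ell=\lceil KL\rceil$, and write $\xi/\ell=\sum_Sv_iI_i$. Then $v_i\to m_i/K\in(0,1/3)$.

The procedure has $\ell$ rounds. Let $\Lambda_n$ refer to the first $n$ rounds, and define $D_i(n)$ by

$$\Lambda_n=\sum_{i\in S}\big(v_in+D_i(n)\big)I_i.$$

In round $n+1$ pull once each arm of $A(\theta)$, and each $i\in S$ with $D_i(n)\le0$.

Let $z^*$ bound all the $|z_i|$. Fix $\delta\in(0,\frac12)$ so small that

$$(1-\delta)\sum_{i\in S}m_iI_i(\theta,\lambda)-\delta z^*\ge1+\delta\qquad\forall\lambda\in B(\theta)\setminus T.\tag{8}$$

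For $\lambda\ne\theta$ put $\mu_\lambda=\sum_{i\in A(\theta)}I_i(\theta,\lambda)+K^{-1}\sum_{i\in S}m_iI_i(\theta,\lambda)$. This is positive by (C3).

**LEMMA 3.2.** *For each $x$ and all large $L$, the error $Y=\xi-\Lambda_\ell$ satisfies $E_\theta e^{\zeta|Y|}\le C$. Moreover*

$$P_\theta\{\Lambda_n(\lambda)<(1-\delta)\mu_\lambda n-a\}\le Ce^{-\zeta(n+a)}\qquad(\lambda\ne\theta,\ 1\le n\le\ell,\ a\ge0).\tag{9}$$

*The constants do not depend on $x$.*

PROOF. For large $L$ we have $(1-\delta/2)m_i/K\le v_i\le\frac12$. The increments of $D_i$ are bounded. Their conditional mean is $1-v_i$ when $D_i\le0$, and $-v_i$ otherwise. For small $\zeta$, a Taylor expansion shows that the conditional mean of $e^{\zeta|D_i(n+1)|}$ is at most $(1-\zeta')e^{\zeta|D_i(n)|}+C$ for some $\zeta'>0$ (cf. Hajek, 1982). Thus $E_\theta e^{\zeta|D_i(n)|}\le C$ for all $n$, which gives the first claim.

For any $\lambda\neq\theta$,

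$$\Lambda_n(\lambda)-n\sum_{i\in A(\theta)}I_i(\theta,\lambda)-\sum_{i\in S}\big(v_in+D_i(n)\big)I_i(\theta,\lambda)$$

is a martingale $M_n$ with bounded increments. Hence $\Lambda_n(\lambda)\ge(1-\delta/2)\mu_\lambda n-C|D(n)|-|M_n|$. Azuma's inequality and the bound on $D(n)$ give (9). □

**THEOREM 3.3.** *If* (C2) *also holds, there is a finite constant $\gamma=\gamma(\theta)$ such that $G(L\mathbf 1+x)\to\gamma$ as $L\to\infty$, uniformly for $x$ in compact sets.*

PROOF. Steering has zero reduced cost. Steer to $(L-L_0)\mathbf 1+x$ and continue with nearly optimal tests. By (6),

$$G(L\mathbf 1+x)\le E_\theta G(L_0\mathbf 1+Y).\tag{10}$$

Taking $L_0=0$ and using Lemmas 3.1(i) and 3.2 gives $\limsup_LG(L\mathbf 1+x)\le C$ for every $x$. By Lemma 3.1(i) and (ii), the functions $G(L\mathbf 1+\cdot)$ are uniformly bounded and equicontinuous on compact sets. Let $G_\infty$ be any subsequential limit. It is bounded and continuous.

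Fix $i\in S$, and let $z_i$ be the increment of $\Lambda$ from a pull on arm $i$. Among tests beginning with this pull, the infimum of the right side of (6) is $E_\theta G(x-z_i)$. Hence $G_\infty(x)\le E_\theta G_\infty(x-z_i)$.

Conversely, take a test within $1/L$ of optimal for $L\mathbf 1+x$. Modify it by pulling arm $i$ at the outset and holding the outcome until the test first asks for that arm. The stopping probabilities are unchanged. The cost rises by $\Delta_iP_\theta(N_i=0)$, which tends to zero by Lemma 3.1(iii). Therefore

$$G_\infty(x)=E_\theta G_\infty(x-z_i)\qquad\forall i\in S.$$

By the theorem of Choquet and Deny (1960), a bounded continuous solution of such an equation is invariant under translation by each point in the support of $z_i$. Condition (C2) then makes $G_\infty$ constant. Consequently $G(L\mathbf 1+x)-G(L\mathbf 1)\to0$ uniformly on compact sets.

Given $\varepsilon>0$, this fact and Lemmas 3.1(i) and 3.2 bound the right side of (10) by $G(L_0\mathbf 1)+\varepsilon$, for every large $L_0$ and all $L$ large in terms of $L_0$. Hence $\limsup G(L\mathbf 1)\le\liminf G(L\mathbf 1)+\varepsilon$. □

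## 4. Asymptotic bounds on the regret

We now restore $\theta$ to the notation. The lower bound comes from converting one policy into a separate test for each hypothesis, without counting any loss twice.

**THEOREM 4.1.** *Assume* (C1) *and* (C3), *and suppose that $R_H(s,p)\le c(p)L+O(1)$. Then*

$$R_H(s,p)\ge c(p)L+h(p)+\sum_\theta p_\theta G_\theta(L\mathbf 1+x^\theta)-o(1).$$

PROOF. Implied constants in this proof may depend on $p$. Let the policy $\sigma$ attain $R_H(s,p)$, so that $\mathrm{Reg}_\theta=O(L)$ for every $\theta$. Call a pull outside $A(\theta)$ a *$\theta$-error*. Write $\mathrm{Reg}_\theta=\mathrm{Reg}'_\theta+\mathrm{Reg}''_\theta$, where the first term is due to the first $\lceil L^3\rceil$ such errors.

Let $t^*$ be an independent random time with $P(t^*=t)=q_t/H$. For both kinds of weights, $P(t^*\ge t)\le q_t$. Put $k=\lceil L^6\rceil$, and let the *window* be the set of times $t\geq0$ with $t^*-k<t\le t^*$. Since $q_t$ is nonincreasing, any nonnegative variables $X_t$ independent of $t^*$ satisfy

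$$H\,E\sum_{t\in\text{window}}X_t\le k\,E\sum_tq_tX_t.\tag{11}$$

Let $\mathcal S_\theta$ be the event that $t^*\ge k$ and the relative frequency of each arm $i$ in the window is within $L^{-2}$ of $\pi_\theta(i)$. By (11), the window contains a $\theta$-error with $P_\theta$-probability $O(kL/H)$. The frequencies in $k$ steps of a finite irreducible chain have mean square error $O(1/k)$. Chebyshev's inequality therefore gives $P_\theta(\mathcal S_\theta)=1-O(L^{-2})$.

Let $\lambda\in T(\theta)$. On $\mathcal S_\theta$, the gaps $\Delta_{i(t)}(\lambda)$ in the window sum to at least $k(\kappa(\theta,\lambda)-O(L^{-2}))$, even if the first $\lceil L^3\rceil$ $\lambda$-errors are omitted. So for any disjoint events $\mathcal F_\theta\subset\mathcal S_\theta$, inequality (11) gives

$$\sum_{\theta:\,\lambda\in T(\theta)}H\kappa(\theta,\lambda)P_\lambda(\mathcal F_\theta)\le(1+O(L^{-2}))\mathrm{Reg}''_\lambda=\mathrm{Reg}''_\lambda+o(1).\tag{12}$$

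For each $\theta$ with $B(\theta)$ nonempty, define a test as follows. Simulate $\sigma$ through time $t^*$ and then stop. However, if $\sigma$ is about to exceed $\lceil L^3\rceil$ $\theta$-errors, or if $\mathcal S_\theta$ fails, *switch* to a fresh rotation test with threshold $2L$. For the other $\theta$ use the test which stops at once.

Under $\theta$ a switch has probability $O(L^{-2})$, by Markov's inequality and the estimate for $\mathcal S_\theta$. The expected cost of the pulls is thus at most $\mathrm{Reg}'_\theta+o(1)$. Under $\lambda\in T(\theta)$ the test stops with probability at most $P_\lambda(\mathcal S_\theta)+H^{-2}$. Also

$$p_\theta e^{L+x^\theta_\lambda}=p_\lambda H\kappa(\theta,\lambda).\tag{13}$$

The events $\mathcal S_\theta$ may overlap, so we first apply (12) to one $\theta$ at a time. This yields

$$\sum_\theta p_\theta J_\theta\big((L-\log|\Theta|)\mathbf 1+x^\theta\big)\le R_H(s,p)+o(1)\le c(p)L+O(1).$$

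Each $J_\theta$ here is at least $c(\theta)L-O(1)$, and so each is at most $c(\theta)L+O(1)$. Put $j=\lceil L^{1/4}\rceil$. By Lemma 3.1(iii) and the definition of $\mathcal S_\theta$,

$$P_\theta\{\sigma\text{ pulls every arm of }Z(\theta)\text{ at least }j\text{ times by time }t^*\}=1-O(L^{-1/2}).\tag{14}$$

We use (14) to remove the overlap. Define one estimator $\hat\theta$, common to all the tests. If the observations through $t^*$ give some hypothesis a likelihood at least $L^2$ times that of every other, let $\hat\theta$ be that hypothesis. Otherwise pull every arm $j$ more times, and let $\hat\theta$ maximize the likelihood of these extra observations. Likelihood ratios have mean one, so $P_\theta(\hat\theta\ne\theta)\le|\Theta|L^{-2}+Ce^{-\zeta j}$.

The extra pulls are seldom needed. For $\lambda\ne\theta$ put $\chi_i=\sum_y[f_i(y\mid\theta)f_i(y\mid\lambda)]^{1/2}\le1$. Along the path of $\sigma$, the product $e^{-\Lambda(\lambda)/2}\prod_i\chi_i^{-N_i}$ is a $P_\theta$-martingale with mean one. By (C3), $\chi_i<1$ for some $i\in Z(\theta)$. So the event in (14) occurs together with $\Lambda(\lambda)<2\log L$ with probability at most $Le^{-\zeta j}$. The extra pulls therefore have expected cost $O(jL^{-1/2})=o(1)$.

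Modify each test so that, where it would have stopped without switching, it first computes $\hat\theta$ and switches if $\hat\theta\ne\theta$. Its pulls still cost at most $\mathrm{Reg}'_\theta+o(1)$. Under $\lambda\in T(\theta)$ it now stops with probability at most $P_\lambda(\mathcal F_\theta)+H^{-2}$, where the events $\mathcal F_\theta=\mathcal S_\theta\cap\{\hat\theta=\theta\}$ are disjoint. By (12) and (13),

$$\sum_\theta p_\theta J_\theta(L\mathbf 1+x^\theta)\le R_H(s,p)+o(1).$$

The result follows from the definitions of $G_\theta$ and $h$. □

For the upper bound assume (C1)–(C3). We build a policy from *trials*. A trial of $\theta$ has parameters $x\in\mathbb R^{T(\theta)}$, $a\ge1$ and $\eta\in(0,1]$, and uses only its own observations. To obtain a pull on a given arm, it follows $A(\theta)$ until that arm is available and ignores the intervening outcomes. Each wait has bounded mean under every hypothesis, and incurs no regret under $\theta$.

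With $Y$ as in Lemma 3.2, let $Y^\eta$ be $Y$ rounded up to the lattice $\eta\mathbb Z^{T(\theta)}$. By Theorem 3.3 and Lemmas 3.1(i) and 3.2, we can choose $L_0=L_0(\eta)$ so that $E_\theta G_\theta(L_0\mathbf 1+Y^\eta)\le\gamma(\theta)+\eta$ for all large $L$. For each lattice point $u$, fix a test within $\eta$ of optimal for $L_0\mathbf 1+u$ which makes no pulls on $A(\theta)$. The trial has three phases.

1. Steer to $(L-L_0)\mathbf 1+x$. Abort after round $n$ if $\Lambda_n(\lambda)<(1-\delta)\mu_\lambda n-a$ for some $\lambda\ne\theta$.
2. Run the test attached to $u=Y^\eta$. Abort if it asks for more than $\delta L$ pulls.
3. Follow $A(\theta)$. Abort if the log likelihood ratio of this phase's observations, for $\theta$ against some $\lambda$, falls below $-L$.

Let $\mathcal E$ be the event that phase 3 is reached, and let $\alpha$ be the probability under $\theta$ of aborting. Let $\mathrm{Tr}_\lambda$ be the expected weighted regret of the trial under $\lambda$.

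**LEMMA 4.2.** *Fix $x,a,\eta$ and let $H\to\infty$. Whatever the starting state and time, $\alpha\le Ce^{-\zeta a}+o(1)$. The quantity $\Sigma=\sum_{\lambda\in T(\theta)}e^{L+x_\lambda}P_\lambda(\mathcal E)$ is at most $C$, and*

$$\mathrm{Tr}_\theta+\Sigma\le(1-\alpha)\,w(\theta,\cdot)\cdot(L\mathbf 1+x)+\gamma(\theta)+C(\eta+e^{-\zeta a})+o(1).\tag{15}$$

*For $\lambda\ne\theta$,*

$$\mathrm{Tr}_\lambda\le Ca+H\kappa(\theta,\lambda)P_\lambda(\mathcal E)+o(1),\tag{16}$$

*where the middle term is present only if $\lambda\in T(\theta)$. The constants $C,\zeta$ do not depend on $x,a,\eta$.*

PROOF. First work under $\theta$. By (9), an abort after round $n$ has probability at most $Ce^{-\zeta(n+a)}$. The test attached to $u$ has duration $\tau_u$ with mean at most $C(1+L_0+|u|)$. An abort in phase 2 therefore has probability at most

$$\frac C{\delta L}\sum_ue^{-\zeta|u|}E_\theta[\tau_u;\tau_u>\delta L]=o(1/L),$$

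by dominated convergence. An abort in phase 3 has probability at most $|\Theta|e^{-L}$. This proves the bound on $\alpha$.

Without aborts, phases 1 and 2 form a test. By the choice of $L_0$ and the monotonicity of $J$ in $x$, the variable

$$X=\sum_i\rho_i(\theta)N_i+\psi(L\mathbf 1+x-\Lambda)$$

has mean at most $\gamma(\theta)+C\eta$ for that test. By (7), $\Sigma\le C$. Since $X\geq -C$, also $E_\theta[X;\mathcal E]\le\gamma(\theta)+C\eta+C\alpha$.

By Wald's identity, $\mathrm{Tr}_\theta$ is at most the mean of $\sum\rho_i(\theta)N_i+w\cdot\Lambda$, evaluated at the end of phase 2 or at an earlier abort. Aborts in phase 1 contribute at most $\sum_nCne^{-\zeta(n+a)}$, and aborts in phase 2 contribute $o(1)$. The contribution of $\mathcal E$, with $\Sigma$ added, is

$$P_\theta(\mathcal E)\,w\cdot(L\mathbf 1+x)+E_\theta[X;\mathcal E].$$

Since $P_\theta(\mathcal E)=1-\alpha+O(e^{-L})$, this gives (15).

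Now work under $\lambda\ne\theta$. By a change of measure, round $n$ is survived with probability at most $\exp(a-(1-\delta)\mu_\lambda n)$. So phase 1 costs at most $Ca$, and is completed with probability $O(e^{-\zeta L})$. Phase 2 then costs $o(1)$. There are three cases for phase 3.

If an arm of $A(\theta)$ distinguishes $\lambda$ from $\theta$, Wald's identity shows that it is pulled $O(L)$ times on average before the abort. The phase then has conditional mean duration $O(L)$, and contributes $o(1)$.

If $\lambda$ agrees with $\theta$ on $A(\theta)$ and $\lambda\notin B(\theta)$, the phase has no regret.

If $\lambda\in B(\theta)$, the expected regret of the first $n$ steps of the phase is at most $n\kappa(\theta,\lambda)+C$. Summation by parts bounds its weighted regret by $H\kappa(\theta,\lambda)+C$. This gives (16) for $\lambda\in T(\theta)$. For $\lambda\notin T(\theta)$, inequality (8) gives $\Lambda(\lambda)\ge(1+\delta)L-a$ on $\mathcal E$, so that $HP_\lambda(\mathcal E)\to0$. □

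Define

$$F_H(s,p)=R_H(s,p)-c(p)L-\gamma(p)-h(p).$$

**THEOREM 4.3.** *Assume* (C1)–(C3). *For all $s$, $p$, $\theta$ and $a\ge1$,*

$$\limsup_{H\to\infty}F_H(s,p)\le Ca\,(e^{-\zeta a}+1-p_\theta).\tag{17}$$

PROOF. Put $\Phi_\lambda=w(\lambda,\cdot)\cdot(L\mathbf 1+x^\lambda)$. Then $\Phi_\lambda\ge0$ for large $H$, and $\sum p_\lambda\Phi_\lambda=c(p)L+h(p)$. Choose a constant $a_0$ such that trials with $a=a_0$ have $\alpha\le\frac12$ for large $H$.

Let the policy $\sigma_0$ try the hypotheses $\mu\in\Theta$ in cyclic order, with parameters $(x^\mu+a\mathbf 1,a_0,1)$, moving on at each abort. Under any $\lambda$ it starts at most $2|\Theta|$ trials on average, and at most one of them is never aborted. In a trial of $\mu$ with $\lambda\in T(\mu)$, the bound $\Sigma\le C$ and (13) give $H\kappa(\mu,\lambda)P_\lambda(\mathcal E)\le Ce^{-a}/p_\lambda$. Summing (15) and (16) over trials shows that, for large $H$, the regret of $\sigma_0$ under $\lambda$ is at most

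$$\Phi_\lambda+Ca+Ce^{-a}/p_\lambda.$$

Now run one trial of $\theta$ with parameters $(x^\theta,a,\eta)$, and follow it by $\sigma_0$ if it aborts. Weighted by the prior, the middle terms of (16) for this first trial sum to $p_\theta\Sigma$, by (13). Hence the Bayes regret is at most

$$\sum_\lambda p_\lambda\Phi_\lambda+p_\theta\gamma(\theta)+C\big(\eta+ae^{-\zeta a}+a(1-p_\theta)\big)+o(1).$$

Since $|\gamma(p)-p_\theta\gamma(\theta)|\le C(1-p_\theta)$ and $\eta$ is arbitrary, (17) follows. □

## 5. The rule of least reduced cost

The bounds of Section 4 nearly meet when the prior is concentrated on one hypothesis. The optimality equation carries this back to every prior.

**THEOREM 5.1.** *Assume* (C1)–(C4). *Then $U$ is bounded and satisfies*

$$U(s,p)=\min_i\,[\rho_i(p)+P_iU(p)],\tag{18}$$

*the minimum being over the arms available in $s$. For either kind of weights,*

$$R_H(s,p)=c(p)\log H+\gamma(p)+h(p)+U(s,p)+o(1).\tag{19}$$

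*In particular the expansion of $V_\beta$ stated in Section 1 holds.*

PROOF. Let $\underline F$ and $\overline F$ be the lower and upper limits of $F_H$. Theorem 4.3 gives $\overline F\le C$. Theorems 4.1 and 3.3 then give $\underline F\ge0$.

The optimality equation is $R_H=\min_i[\Delta_i+\beta P_iR_H]$, or $R_H=\min_i[\Delta_i+P_iR_{H-1}]$ for a finite horizon. Now $(1-\beta)R_H\to0$ and $\log H-\log(H-1)\to0$. Also $P_i$ preserves linear functions of the belief. By (5),

$$\underline F\ge\min_i[\rho_i+P_i\underline F],\qquad\overline F\le\min_i[\rho_i+P_i\overline F].\tag{20}$$

Since $\underline F\ge0$, a policy which always attains the first minimum has total reduced cost at most $\underline F$. Thus $U\le\underline F$. It remains to prove $\overline F\le U$.

We first show that for every closed set $\Theta'$,

$$\max_s\overline F(s,p)\to0\qquad\text{as }p(\Theta')\to1.\tag{21}$$

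We use induction on $|\Theta'|$. For a single hypothesis this follows from (17). Otherwise put $W=Z(\Theta')$. The $W$-classes which meet $\Theta'$ are contained in it and are closed. By (C4) they are smaller than $\Theta'$. Given $\varepsilon>0$, choose $\delta'>0$ so that $\overline F\le\varepsilon$ whenever one of these classes has probability at least $1-\delta'$.

For $n$ steps choose uniformly among the available arms of $W$. The reduced cost is at most $Cn(1-p(\Theta'))$. By irreducibility every arm of $W$ recurs, so the true $W$-class can be estimated with error probability at most $\varepsilon_n$ under every hypothesis, where $\varepsilon_n\to0$. The largest posterior probability of a $W$-class within $\Theta'$ therefore has mean at least $p(\Theta')-\varepsilon_n$. By (20) and Markov's inequality,

$$\overline F(s,p)\le Cn(1-p(\Theta'))+\varepsilon+C\big(\varepsilon_n+1-p(\Theta')\big)/\delta'.$$

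Let $p(\Theta')\to1$, then $n\to\infty$, then $\varepsilon\to0$. This proves (21).

Now take any policy with finite expected total reduced cost, and let $W$ be the random set of arms it pulls infinitely often. Almost surely, no arm of $W$ can lead out of the set of states visited infinitely often. By irreducibility, $W$ is complete. By the strong law applied to each arm, the posterior probability of the $W$-class of the true hypothesis tends to one.

This class is almost surely closed. To see this, suppose that $P_\theta(W=W_0)>0$ and that $\lambda$ agrees with $\theta$ on $W_0$. On this event only finitely many observations distinguish $\lambda$ from $\theta$, so $P_\lambda(W=W_0)>0$. Finiteness of the cost under $\lambda$ then forces $W_0\subset Z(\lambda)$.

By (21), $\overline F(s_n,p_n)\to0$ almost surely, where $p_n$ is the posterior at time $n$. Iterating (20) gives

$$\overline F(s,p)\le E\sum_{t<n}\rho_{i(t)}(\theta)+E\,\overline F(s_n,p_n).$$

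The last term tends to zero by bounded convergence. Hence $\overline F\le U$, and so $\underline F=\overline F=U$. This proves (19). Equation (18) follows from (20), and the expansion of $V_\beta$ from Lemma 2.1. □

Say that a policy follows the *rule of least reduced cost* if it always pulls an arm attaining the minimum in (18). Since $U\ge0$, every such policy is optimal for the reduced problem. Let $Q_\beta(i,p)=r_i(p)+\beta P_iV_\beta(p)$ be the value of pulling arm $i$ and continuing optimally.

**THEOREM 5.2.** *Assume* (C1)–(C4). *For each $s$ and $p$, and each arm $i$ available in $s$,*

$$\lim_{\beta\to1}\,[V_\beta(s,p)-Q_\beta(i,p)]=\rho_i(p)+P_iU(p)-U(s,p).\tag{22}$$

*Hence, for each $(s,p)$ and all $\beta$ close enough to one, every $\beta$-optimal arm attains the minimum in* (18). *If the minimizer is unique, it is the only $\beta$-optimal arm. Every pointwise limit of stationary $\beta$-optimal policies follows the rule of least reduced cost. For a bandit, the same conclusions hold for the optimal first pull as an undiscounted horizon tends to infinity.*

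PROOF. By Theorem 5.1, $\beta P_iV_\beta=P_iV_\beta-g(p)+o(1)$. Substitute the expansion of $V_\beta$ in the left side of (22). The terms $Hg$, $cL$ and $\gamma$ cancel, and by (1) what remains is

$$\Delta_i(p)+P_ih(p)-h(p)+P_iU(p)-U(s,p)+o(1).$$

Now apply (5). For a finite horizon bandit the corresponding difference is $\Delta_i+P_iR_{H-1}-R_H$, and (19) gives the same limit. □

**REMARK 5.3.** Consider a bandit with a standard arm $0$, whose law and reward are known, and other arms each of which distinguishes all pairs of hypotheses. Let $\Theta_0$ be the set of hypotheses under which arm $0$ is best, and suppose $\emptyset\neq\Theta_0\ne\Theta$. As in Lemma 2.2, (C3) and (C4) follow from (C1).

Arm $0$ has positive expected reduced cost and gives no information, so the rule of least reduced cost never pulls it. On $\Theta_0$ the rule therefore fails to maximize average reward. Like the least failures rule (Kelly, 1981, Remark 4.10), it retains only the exploratory part of the optimal policy.

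In this bandit a stationary deterministic optimal policy which once pulls arm $0$ does so forever. Let $\tau$ be the time at which this begins. Rothschild (1974) showed that an optimal policy may settle on an inferior arm. The prices determine how often it does so.

**COROLLARY 5.4.** *For the bandit of Remark 5.3, under* (C1) *and* (C2), *each $\lambda\notin\Theta_0$ satisfies*

$$\lim_{\beta\to1}\frac{P_\lambda(\tau<\infty)}{1-\beta}=\frac{\sum_{\theta\in\Theta_0}p_\theta\,w(\theta,\lambda)}{p_\lambda\,\Delta_0(\lambda)}.$$

PROOF. Vary $r_0(\lambda)$ alone, keeping all observation laws fixed, so that $\kappa=\Delta_0(\lambda)>0$ becomes a parameter. This changes neither the conditions nor $c,w,\gamma$. Nor does it change $U$, since arm $0$ is not used in the reduced problem.

The function $R_H-c(p)L$ is concave in $\kappa$, with supergradient $p_\lambda HE_\lambda\beta^\tau$. By (4) and (19) it converges to a constant plus $(\log\kappa)\sum_{\Theta_0} p_\theta w(\theta,\lambda)$. Supergradients of concave functions converge where the limit is differentiable. So $HE_\lambda\beta^\tau$ has the stated limit.

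It remains to replace $E_\lambda\beta^\tau$ by $P_\lambda(\tau<\infty)$. The optimal policy for $p$ has regret $O(L)$ under every hypothesis, so $R_H=O(L)$ uniformly over beliefs. At time $\tau$ it is optimal to keep arm $0$ forever, so the posterior odds of $\lambda$ against $\Theta_0$ are then $O(L/H)$. Hence

$$p_\lambda E_\lambda[1-\beta^\tau;\tau<\infty]\le O(L/H)\sum_{\theta\in\Theta_0}p_\theta E_\theta(1-\beta^\tau).$$

For $\theta\in\Theta_0$ we have $HE_\theta(1-\beta^\tau)=E_\theta\sum_{t<\tau}\beta^t=O(L)$. The right side is thus $O(L^2/H^2)=o(1/H)$. □

**REMARK 5.5.** Suppose that at most one of $n$ new treatments is effective. A standard treatment succeeds with probability $r$. Treatment $i$ succeeds with probability $v_i\in(r,1)$ if effective, and $u_i\in(0,r)$ otherwise. Under the hypothesis that none is effective, the program (2) is diagonal and all reduced costs vanish. Under each other hypothesis $B(\theta)$ is empty and $Z(\theta)$ consists of the effective treatment.

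Conditions (C1), (C3) and (C4) hold, and (C2) holds if each ratio $\log(v_i/u_i)/\log((1-v_i)/(1-u_i))$ is irrational. The limit rule is then to assume that one treatment *is* effective, and to minimize total undiscounted regret under that assumption. The rule depends neither on $r$ nor on the prior probability that the assumption is false.

**REMARK 5.6.** Theorem 5.2 does not break ties in (18). By (22), the tied arms are exactly those whose use loses $o(1)$. Kelly's continuous priors are outside our setting, but formally they give the extreme case: every arm must be explored under every hypothesis, all reduced costs vanish, and the least failures rule is a tie-break. We make no claim when (C1), (C3) or (C4) fails. Some such restrictions are to be expected, since Jun and Zhang (2020) show that a $\log\log H$ term can be unavoidable.

## 6. A bandit with no limit rule

In a Markov decision process with finitely many states and actions, one policy is optimal for all discount factors near one (Blackwell, 1962). A single binary unknown can destroy this property, even for the first pull. In particular (C2) cannot be dropped from Theorem 5.2.

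**THEOREM 6.1.** *There is a three-armed Bernoulli bandit with a two-point prior, satisfying* (C1), (C3) *and* (C4), *with the following property. Along one sequence of discount factors tending to one, arm 1 is the only optimal first pull. Along another, arm 2 is the only optimal first pull.*

PROOF. Put $d=\log2$. Choose a small $\varepsilon>0$ such that $D=\log((1-\varepsilon)/\varepsilon)$ is an odd multiple of $d/2$. Put $w=\sqrt\varepsilon$ and $r=\frac23+wd/3$. The success probabilities of arms $0,1,2$ are

$$(r,\ \varepsilon,\ \tfrac23)\ \text{ under }\theta,\qquad(r,\ 1-\varepsilon,\ \tfrac13)\ \text{ under }\lambda.$$

Then $B(\theta)=\{\lambda\}$, $B(\lambda)=\emptyset$ and $\kappa=1-\varepsilon-r$. For small $\varepsilon$ the price is $w$, and $Z(\theta)=\{0,2\}$, $Z(\lambda)=\{1\}$. Conditions (C1), (C3) and (C4) hold. The reduced costs

$$\rho=\rho_1(\theta)=r-\varepsilon-w(1-2\varepsilon)D,\qquad\rho'=\rho_2(\lambda)=\tfrac23-\varepsilon$$

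both tend to $\frac23$ as $\varepsilon\to0$.

Describe a belief by the odds $\omega=p_\lambda/p_\theta$, and put $x=\log(H\kappa\omega)$. Arm 1 changes $x$ by $\pm D$, and arm 2 changes it by $\pm d$. The prior will be $\omega_0=\rho/(6\rho')$.

With $\psi(u)=e^u-wu$, put $\varphi(x)=\min_{k\in\mathbb Z}\psi(x+kd)$. This function has period $d$, and its oscillation is less than $w$, hence less than $\rho$. A path of a test which avoids arm 1 keeps $x-\Lambda$ in $x+d\mathbb Z$, and any other path pays at least $\rho$. So (6) gives $G_\theta\ge\varphi$. Also

$$\varphi(\log w+d/2)-\varphi(\log w)=w\,(2^{-1/2}-1+d/2)=:\delta_0>w/20.$$

Let $H=2^jH_0$ with $j\to\infty$. Then

$$\Gamma=\rho+\varphi(x+d/2)-\varphi(x)$$

is the same for all $j$ and all $\omega\in2^{\mathbb Z}\omega_0$. By the choice of $H_0$ we can make $\Gamma$ equal either $\rho+\delta_0$ or $\rho-\delta_0$. Define the *score* of a policy to be its Bayes regret divided by $p_\theta$, less $wx+\varphi(x)$.

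We begin with upper bounds. Consider policies which use arms 1 and 2 until the first time $\tau$ at which the current value of $x$ satisfies $\psi(x)=\varphi(x)$, and then retire to arm $0$. As in (6), their score is at most

$$\rho E_\theta N_1+\omega\rho'E_\lambda N_2+E_\theta\varphi(x_\tau)-\varphi(x).\tag{23}$$

The policies below use only arm 2 when $\omega<\omega_0$, so for large $H$ they cannot jump over the retirement point.

Define a policy $\sigma_1$ from odds in $[\omega_0,2\omega_0]$ as follows. Pull arm 1. After a failure, pull arm 2 until the odds return to this interval, unless retirement comes first. After a success, pull arm 1 until the odds return to their initial value. On either return, start again.

After a failure the odds are $O(\varepsilon)$. The return then takes $O(D)$ pulls on average under $\lambda$, and has probability $O(\varepsilon)$ under $\theta$. A success has probability $\varepsilon$ under $\theta$, and the return then takes $O(1)$ pulls on average under $\theta$. Thus each cycle adds $\rho+O(\varepsilon D)$ to the first two terms of (23), and is followed by another with $P_\theta$-probability $O(\varepsilon)$. Consequently

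$$\text{score}(\sigma_1)\le\Gamma+O(\varepsilon D),\tag{24}$$

with an absolute implied constant. This policy has regret at most $wL+O(1)$ under $\theta$, and bounded regret under $\lambda$. Theorem 4.1 therefore applies at every prior. It also follows that, at any fixed belief, arm $0$ is not optimal for large $H$, since that would give $R_H=Hp_\lambda\kappa$.

Let $\sigma_2$ start from $\omega_0$ and pull arm 2 until retirement or until the odds reach $2\omega_0$, at which point it follows $\sigma_1$. The doubling has probability at most $\frac12$ under $\theta$. Under $\lambda$ this first stage takes at most three pulls on average. Since $3\omega_0\rho'=\rho/2$,

$$\text{score}(\sigma_2)\le(\rho+\Gamma)/2+O(\varepsilon D).\tag{25}$$

We turn to lower bounds. By Theorem 4.1 and $G_\theta\ge\varphi$, the minimal score has a nonnegative lower limit $f(\omega)$ at every prior. For $\omega\in2^{\mathbb Z}\omega_0$, the optimality equation shows that policies starting with arm 1 score at least $\Gamma-o(1)$. Those starting with arm 2 score at least $f_2(\omega)-o(1)$, where

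$$f_2(\omega)=\omega\rho'+\tfrac23f(\omega/2)+\tfrac13f(2\omega).$$

Hence $f\ge\min(\Gamma,f_2)$ on this lattice.

Pull arm 2 repeatedly from $\omega_0$, and let $\tau'$ be the first $t\ge1$ with $f_2(\omega_t)\ge\Gamma$. Iterating the last inequality and using $f\ge0$ gives

$$f_2(\omega_0)\ge\omega_0\rho'E_\lambda\tau'+\Gamma P_\theta(\tau'<\infty).$$

In particular $E_\lambda\tau'<\infty$. Let $Y=\log_2(\omega_{\tau'}/\omega_0)$. By Wald's identity $E_\lambda Y=E_\lambda\tau'/3\ge\frac13$, and by a change of measure $P_\theta(\tau'<\infty)=E_\lambda2^{-Y}$. Every integer $k$ satisfies $2^{-k}\ge1-k/2$. Therefore

$$f_2(\omega_0)\ge\Gamma+\tfrac12(\rho-\Gamma)E_\lambda Y.\tag{26}$$

If $\Gamma=\rho+\delta_0$, then (25) shows that for large $j$ arm 2 beats arm 1 in score by at least $\delta_0/2-O(\varepsilon D)$. If $\Gamma=\rho-\delta_0$, then (24) and (26) show that for large $j$ arm 1 beats arm 2 by at least $\delta_0/6-O(\varepsilon D)$. Since $\delta_0>\sqrt\varepsilon/20$, both margins are positive for small $\varepsilon$. □

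## REFERENCES

AGHION, P., BOLTON, P., HARRIS, C. and JULLIEN, B. (1991). Optimal learning by experimentation. *Rev. Econom. Stud.* **58** 621–654.

AGRAWAL, R., TENEKETZIS, D. and ANANTHARAM, V. (1989a). Asymptotically efficient adaptive allocation schemes for controlled i.i.d. processes: finite parameter space. *IEEE Trans. Automat. Control* **34** 258–267.

AGRAWAL, R., TENEKETZIS, D. and ANANTHARAM, V. (1989b). Asymptotically efficient adaptive allocation schemes for controlled Markov chains: finite parameter space. *IEEE Trans. Automat. Control* **34** 1249–1259.

BLACKWELL, D. (1962). Discrete dynamic programming. *Ann. Math. Statist.* **33** 719–726.

CHERNOFF, H. (1959). Sequential design of experiments. *Ann. Math. Statist.* **30** 755–770.

CHOQUET, G. and DENY, J. (1960). Sur l'équation de convolution $\mu=\mu*\sigma$. *C. R. Acad. Sci. Paris* **250** 799–801.

DEGENNE, R., SHAO, H. and KOOLEN, W. M. (2020). Structure adaptive algorithms for stochastic bandits. arXiv:2007.00969.

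FELDMAN, D. (1962). Contributions to the "two-armed bandit" problem. *Ann. Math. Statist.* **33** 847–856.

FUDENBERG, D. and HE, K. (2026). Patient learning in endogenous environments. arXiv:2611.37896.

GOLDMAN, A. J. and TUCKER, A. W. (1956). Theory of linear programming. In *Linear Inequalities and Related Systems* 53–97. Princeton Univ. Press.

GRAVES, T. L. and LAI, T. L. (1997). Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.* **35** 715–743.

HAJEK, B. (1982). Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. in Appl. Probab.* **14** 502–525.

JUN, K.-S. and ZHANG, C. (2020). Crush optimism with pessimism: structured bandits beyond asymptotic optimality. arXiv:2006.08754.

KEENER, R. (1984). Second order efficiency in the sequential design of experiments. *Ann. Statist.* **12** 510–532.

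KEENER, R. (1985). Further contributions to the "two-armed bandit" problem. *Ann. Statist.* **13** 418–422.

KELLY, F. P. (1981). Multi-armed bandits with discount factor near one: the Bernoulli case. *Ann. Statist.* **9** 987–1001.

LALLEY, S. P. and LORDEN, G. (1986). A control problem arising in the sequential design of experiments. *Ann. Probab.* **14** 136–172.

PUTERMAN, M. L. (1994). *Markov Decision Processes.* Wiley, New York.

ROTHSCHILD, M. (1974). A two-armed bandit theory of market pricing. *J. Econom. Theory* **9** 185–202.

VAN PARYS, B. P. G. and GOLREZAEI, N. (2020). Optimal learning for structured bandits. arXiv:2007.07302.
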